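\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\boldsymbol g}
\newcommand{\w}{\boldsymbol w}
\newcommand{\x}{\boldsymbol x}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\eps}{\epsilon}
\newcommand{\Eff}{\mathcal E}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{FedPGS: Minimax-Optimal Progressive Gradient Sampling for Vehicular Federated Learning with Compressible Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vehicular federated learning (VFL), a vehicle does not know in advance how many gradient entries its channel will carry. The FedPGT scheme of Yan et al.\ therefore sends entries in decreasing order of magnitude. When the $i$-th largest entry is at most $Ci^{-\alpha}$ and $k$ entries arrive, its convergence bound has an error floor of order $C^2k^{1-2\alpha}$. In this paper, we remove this floor and determine the best possible convergence rate. We propose FedPGS, a progressive gradient sampling scheme that uses packets of the same size, can be interrupted at any time, and keeps no state at the vehicles. With $N$ vehicles per round, smoothness $L$, initial gap $\Delta$ and gradient variance $\nu^2$, it finds an $\eps$-stationary point in $O\big(\frac{L\Delta}{\eps^2}(1+\frac{\nu^2}{N\eps^2}+\frac{M}{Nk})\big)$ rounds. The quantity $M$ is explicit, does not depend on the model dimension, and changes form at $\alpha=1$. For every $\alpha>1/2$, we prove a matching lower bound in high dimension for all randomized sparse protocols. For arbitrary encodings, the lower bound loses only a factor of the packet length. For $\alpha>1$, the two bounds match on every individual sequence of time-varying budgets. The main technical step is the construction of a hard nonconvex function whose stochastic gradients are compressible at every point.
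\end{abstract}

\section{Introduction}

Vehicular federated learning (VFL) trains a shared model on data that stay on board the vehicles. In each round, a roadside unit (RSU) broadcasts the model and collects gradients from the vehicles that happen to be in range. The uplink rarely carries a whole gradient, and mobility restricts how the gradient can be compressed. The upload may be cut off at an unpredictable time. The vehicle may also never return, so it cannot send the missing part in a later round.

Yan et al.~\cite{fedpgt} addressed this setting with FedPGT, in which the largest entries are sent first. They assume that the sorted gradient magnitudes are bounded by $Ci^{-\alpha}$ with $\alpha>1/2$. For $N$ vehicles per round, $k$ delivered entries per vehicle and step size $\eta\le1/L$, their Theorem~1 gives
\begin{equation}
\frac1R\sum_{r=0}^{R-1}\E\|\nabla F(\w^{(r)})\|^2\le\frac{2\Delta}{\eta R}+\frac{2\nu^2}{N}+\frac{4\alpha C^2}{2\alpha-1}(k+1)^{1-2\alpha}.\label{old}
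\end{equation}
Here $F$ is the $L$-smooth global loss, $\Delta$ bounds the initial gap, and $\nu^2$ is the variance caused by minibatch noise and vehicle sampling. The last two terms do not decrease with the number of rounds $R$. This leaves open whether arbitrary accuracy can be reached at a rate independent of the model dimension, and what the best such rate is.

In this work, we answer both questions. Our contributions are the following.

\begin{itemize}
\item We propose progressive gradient sampling (FedPGS), which alternates the largest entries with random samples of smaller ones. Under the assumptions of \cite{fedpgt}, the last two terms of \eqref{old} are multiplied by factors that vanish with the step size (Theorem~1). One packet per vehicle is enough for convergence.

\item We show that, with suitable aggregation weights, FedPGS reaches $\E\|\nabla F\|^2\le\eps^2$ in a number of rounds of order
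\begin{equation}
\frac{L\Delta}{\eps^2}\left(1+\frac{\nu^2}{N\eps^2}+\frac{M}{Nk}\right),\qquad
M=\begin{cases}
(C/\eps)^{\frac{2}{2\alpha-1}},&\frac12<\alpha<1,\\
(C/\eps)^2\ln^2(e\bar\nu/\eps),&\alpha=1,\\
(C/\bar\nu)^{\frac{2}{2\alpha-1}}(\bar\nu/\eps)^2,&\alpha>1,
\end{cases}\label{main}
\end{equation}
where $\bar\nu=\max\{\nu,\eps\}$. The guarantee extends to unequal and time-varying budgets and needs no future channel information (Theorem~2).

\item We prove that \eqref{main} is optimal in high dimension, up to a constant depending on $\alpha$, among all protocols that update only the received coordinates. For arbitrary encodings, the same lower bound holds with $k$ counted in bits (Theorem~3 and Corollary~1). For $\alpha>1$, we obtain a condition on the budget sequence that is both necessary and sufficient up to constants.
\end{itemize}

Section II discusses earlier work, and Section III gives the model and the progressive code. Section IV removes the error floor and states the minimax problem, which Section V solves. Section VI concludes. Proofs are in the appendices.

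\section{Related Work}

\subsection{Compression and Sparsification in Federated Learning}

Top-$k$ sparsification is biased and may fail to converge \cite{beznosikov}. Error feedback restores convergence \cite{stich,fatkhullin}, but it stores a residual at each client. Its standard guarantees also involve the ratio $I/k$, where $I$ is the model dimension. The authors of \cite{cafe} avoid client state by compressing relative to the previous aggregate, provided that the gradient dissimilarity is small enough for the compressor.

The components of our code are known. Sampling entries in proportion to their magnitudes is Maurey's empirical method, and versions of it are used for distributed learning in \cite{wangni,acharya,mayekar,mlmc}. Adding an unbiased estimate of the residual to a top-$k$ vector gives the induced compressor of \cite{horvath}. Sampling only among the large entries was proposed in \cite{rtopk} and justified there by a one-round estimation model. We combine these ideas so that every prefix of the packet stream can be decoded. We also restrict the sampling to a window of ranks, since for $\alpha\le1$ the variance would otherwise grow with $I$. The descent argument follows \cite{ghadimi}.

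\subsection{Lower Bounds for Learning with Limited Communication}

The zero-chain method gives lower bounds of order $L\Delta/\eps^2$ for exact gradients \cite{carmon} and $L\Delta\nu^2/\eps^4$ for stochastic gradients \cite{arjevani}. The authors of \cite{huang} extend it to worst-case unbiased and contractive compressors and give nearly matching algorithms. Lower bounds for arbitrary quantizers are proved in \cite{mayekar,kim} for convex problems.

The chains of \cite{carmon,arjevani,huang} cannot be used under power-law compressibility. Their gradients can have on the order of $L\Delta/\eps^2$ entries of size $\eps$, while the power law permits only $(C/\eps)^{1/\alpha}=o(\eps^{-2})$ such entries. Hence these results do not give even the first term of \eqref{main}. We take the idea of a gated chain from \cite{carmon}, and that of an oracle that hides the next link from \cite{arjevani}. Chains of blocks gated by block averages also appear in the nonsmooth lower bound of \cite{kornowski}. Our construction adds a hierarchy that switches off almost all blocks at every point, and random phases that make a block expensive to learn under any encoding.

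\section{System Model}

\subsection{VFL Model}

We use the learning model of \cite{fedpgt}. Vehicles are drawn independently from a distribution $\mathcal P$. Vehicle $n$ has local loss $F_n:\mathbb R^I\to\mathbb R$, and the global loss is $F=\E_{n\sim\mathcal P}F_n$. We take $\w^{(0)}=\boldsymbol 0$ and assume $F(\boldsymbol 0)-\inf F\le\Delta$.

In round $r$, each vehicle in a set $\mathcal N^{(r)}$ of size $N^{(r)}\ge1$ computes a stochastic gradient $\g_n^{(r)}$ at $\w^{(r-1)}$. The RSU decodes an estimate $\Psi_n^{(r)}$ of it and sets
\begin{equation}
\w^{(r)}=\w^{(r-1)}-\eta^{(r)}\sum_{n\in\mathcal N^{(r)}}p_n^{(r)}\Psi_n^{(r)},\label{update}
\end{equation}
where the weights $p_n^{(r)}\ge0$ sum to one.

\subsection{Communication Model}

A packet holds one index and one $b$-bit value, so its length is $b+\lceil\log_2I\rceil$ bits. As in \cite{fedpgt}, values are treated as exact and the downlink is unconstrained. Fading, sojourn time and resource allocation affect learning only through the \emph{budget} $k_n^{(r)}\in\{0,1,\ldots\}$, the number of packets that vehicle $n$ delivers in round $r$. The vehicle need not know its budget.

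\subsection{Progressive Gradient Sampling}\label{code}

Let $\g^{[j]}$ keep the $j$ largest-magnitude entries of $\g$ and set the others to zero. Ties are broken by index, and $\g^{[j]}=\g$ for $j\ge I$. The code is specified by integer \emph{window ends} $\ell_j\ge j$ for $j\ge0$. Put $\boldsymbol v_j=\g^{[\ell_j]}-\g^{[j]}$. The vehicle sends the following stream.

\subsubsection{Odd packets} For $j\ge0$, it independently draws an index $i$ with probability $|v_{j,i}|/\|\boldsymbol v_j\|_1$. Packet $2j+1$ is the one-entry vector $\boldsymbol Z_j=\|\boldsymbol v_j\|_1\operatorname{sgn}(v_{j,i})\boldsymbol e_i$. If $\boldsymbol v_j=\boldsymbol0$, then $\boldsymbol Z_j=\boldsymbol0$.

\subsubsection{Even packets} For $j\ge1$, packet $2j$ is $\g^{[j]}-\g^{[j-1]}$, the $j$-th largest entry.

A packet equal to zero is left empty. From the first $k\ge1$ packets, the RSU computes
\begin{equation}
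\Psi_k(\g)=\frac1{|\mathcal J_k|}\sum_{j\in\mathcal J_k}\big(\g^{[j]}+\boldsymbol Z_j\big),\qquad \mathcal J_k=\{j\in\mathbb Z:\lfloor k/4\rfloor\le j<k/2\}.\label{decoder}
\end{equation}
We set $\Psi_0(\g)=\boldsymbol0$ and $\Psi_n^{(r)}=\Psi_{k_n^{(r)}}(\g_n^{(r)})$.

\section{Problem Formulation}

\subsection{Convergence Analysis}

\head{Definition 1 (Compressible Vectors).} A vector is $(C,\alpha)$-\emph{compressible} if, for every $i$, its $i$-th largest magnitude is at most $Ci^{-\alpha}$.

\medskip\noindent\emph{Assumption 1:} Each $\g_n^{(r)}$ is $(C_n^{(r)},\alpha_n^{(r)})$-compressible with $\alpha_n^{(r)}>1/2$.

\noindent\emph{Assumption 2:} Given the past, the gradients of round $r$ are independent and have mean $\nabla F(\w^{(r-1)})$, and $\E\|\g_n^{(r)}-\nabla F(\w^{(r-1)})\|^2\le\nu^2$.

\noindent\emph{Assumption 3:} For all $\w,\w'$, we have $F(\w')\le F(\w)+\langle\nabla F(\w),\w'-\w\rangle+\frac L2\|\w'-\w\|^2$.

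\medskip
These are the properties used to prove Theorem~1 of \cite{fedpgt}. There $\nu^2=\sigma^2+\delta^2$, where $\sigma^2$ bounds the minibatch variance and $\delta^2$ bounds the heterogeneity.

For fixed $\g$ and $k$, let $\mathsf B=\|\g-\E\Psi_k(\g)\|^2$ and $\mathsf V=\E\|\Psi_k(\g)-\E\Psi_k(\g)\|^2$ be the squared bias and the variance of the decoder.

\head{Lemma 1 (Bias and Variance of a Prefix).} \emph{For every $k\ge1$,}
\begin{equation}
\mathsf B\le\max_{j\in\mathcal J_k}\|\g-\g^{[\ell_j]}\|^2,\qquad \mathsf V\le\frac4k\max_{j\in\mathcal J_k}\|\boldsymbol v_j\|_1^2.\label{bv}
\end{equation}
\emph{If $\g$ is $(C,\alpha)$-compressible and $\ell_j=\Lambda(j+1)$ for an integer $\Lambda\ge1$, then}
\begin{equation}
2\mathsf B+\frac{2\mathsf V}{\Lambda}\le C^2\Big(\frac{k+1}{4}\Big)^{1-2\alpha}\omega_\alpha(\Lambda),\qquad
\omega_\alpha(\Lambda)=\frac{2\Lambda^{1-2\alpha}}{2\alpha-1}+\frac8\Lambda\Big(\sum_{l=1}^\Lambda l^{-\alpha}\Big)^2.\label{omega}
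\end{equation}
\emph{Proof:} See Appendix~\ref{appL1}.\hfill$\square$

\head{Theorem 1 (Convergence Bound).} \emph{Run FedPGS with step size $\eta\le1/L$, equal weights, and $\ell_j=\Lambda^{(r)}(j+1)$, where $\Lambda^{(r)}=\lceil N^{(r)}/(\eta L)\rceil$. The budgets may depend on the past and on the current gradients, but not on the random draws of the current round's code. Under Assumptions 1--3,}
\begin{equation}
\frac1R\sum_{r=0}^{R-1}\E\|\nabla F(\w^{(r)})\|^2\le\frac{2\Delta}{\eta R}+\frac1R\sum_{r=1}^R\frac{2\eta L\nu^2}{N^{(r)}}+\frac1R\sum_{r=1}^R\sum_{n\in\mathcal N^{(r)}}\frac{\E\,\Xi_n^{(r)}}{N^{(r)}}.\label{new}
\end{equation}
\emph{Here, with $(C,\alpha,k)=(C_n^{(r)},\alpha_n^{(r)},k_n^{(r)})$, we set $\Xi_n^{(r)}=C^2(\frac{k+1}4)^{1-2\alpha}\omega_\alpha(\Lambda^{(r)})$ if $k\ge1$, and $\Xi_n^{(r)}=\frac{4\alpha C^2}{2\alpha-1}$ if $k=0$.}

\noindent\emph{Proof:} See Appendix~\ref{appT1}.\hfill$\square$

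\medskip
From now on, the constants $c,c_1,c_2,\ldots$ and those hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$.

\head{Remark 1.} Compared with \eqref{old}, the variance term is multiplied by $\eta L$. The sparsification term of every vehicle with $k\ge1$ is multiplied by $\Theta(\omega_\alpha(\Lambda))$. This factor has order $\Lambda^{1-2\alpha}$ for $\alpha<1$, order $\Lambda^{-1}\ln^2(e\Lambda)$ for $\alpha=1$, and order $\Lambda^{-1}$ for $\alpha>1$. Thus, for common $(C,\alpha)$, positive budgets and $\eta=1/(L\sqrt R)$, the bound \eqref{new} tends to zero. The encoder does not use $C$ or $\alpha$, and the budgets may be those produced by the scheduler of \cite{fedpgt}.

\head{Remark 2.} A sharper analysis of FedPGT could not remove its floor. Let $I=2k$, $a=C(2k)^{-\alpha}$ and $F(\w)=\frac{a^2}{4L}\sum_{i\le k}\sin(2Lw_i/a)$. Add noise $\pm a$ with uniform signs to the other $k$ gradient entries. The gradients are $(C,\alpha)$-compressible, with $\nu^2=ka^2$, and their $k$ largest entries are always the noise. Hence $\|\nabla F(\w^{(r)})\|^2=4^{-\alpha-1}C^2k^{1-2\alpha}$ for all $r$, $N$ and $\eta$.

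\subsection{Problem Formulation}

We next ask which budgets suffice for a given accuracy when the whole protocol may be redesigned. Fix $\alpha>1/2$, positive $C,L,\Delta,\eps$, and $\nu\ge0$, with $\max\{\nu,\eps\}\le C$. The last condition affects only constants, because a compressible vector has norm $O(C)$.

An \emph{instance} consists of a loss $F$ and a stochastic gradient oracle $\g(\w,\xi)$. The loss satisfies Assumption~3 and $F(\boldsymbol0)-\inf F\le\Delta$. At every $\w$, the oracle is unbiased, has variance at most $\nu^2$, and is $(C,\alpha)$-compressible for every $\xi$. A \emph{schedule} is a fixed array of budgets $k_n^{(r)}$, $r\le R$. Random channels that are independent of the learning process are covered by conditioning on them.

In a \emph{protocol}, the broadcast model of each round and the final output $\hat\w$ are arbitrary functions of shared randomness and of the messages of earlier rounds. Each vehicle receives one independent oracle answer at the broadcast model. Its message is an arbitrary function of this answer, the shared randomness, and the messages of earlier rounds. We consider two kinds of protocol.

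\begin{itemize}
\item In a \emph{sparse protocol}, a message has at most $k_n^{(r)}$ packets. Each packet contains an index in the support of the vehicle's gradient, together with arbitrary data. The broadcast models and the output are supported on the indices received so far. FedPGT and FedPGS are of this kind.
\item In a \emph{bit protocol}, a message is any string of $k_n^{(r)}$ bits. The models and the output are unrestricted.
\end{itemize}

The problem is
\begin{equation*}
P0:\quad\text{for a given schedule, find a protocol with }\E\|\nabla F(\hat\w)\|^2\le\eps^2\text{ on every instance.}
\end{equation*}

\section{Optimal Progressive Gradient Sampling Scheme}

In this section, we give a sufficient condition and a necessary condition for $P0$ to be solvable. With $M$ as in \eqref{main}, define
\begin{equation}
q=\frac2{2\alpha-1},\quad X=\frac C\eps,\quad Y=\frac{\bar\nu}\eps,\quad S=\frac M{Y^2},\quad S_0=\Big(\frac XY\Big)^q,\quad M_0=S_0Y^2.
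\end{equation}
Then $1\le Y\le X$ and $M_0\le M$. For $\alpha>1$, we have $(M_0,S_0)=(M,S)$. Both conditions are stated in terms of the \emph{effective number of rounds}
\begin{equation}
\Eff(m,s)=\sum_{r=1}^R\min\bigg\{1,\ \frac1m\sum_{n\in\mathcal N^{(r)}}\min\{k_n^{(r)},s\}\bigg\}.
\end{equation}
This quantity counts at most $s$ packets from each vehicle, and a round counts in full once it has $m$ such packets.

\subsection{The Overall Procedure of FedPGS}

Algorithm~\ref{alg} weights each vehicle by its number of useful packets and shortens the step in rounds with a poor channel. The RSU makes both choices after the uploads of the round have ended.

\begin{algorithm}[h]
\caption{FedPGS with budget-dependent aggregation}\label{alg}
\begin{algorithmic}
\STATE Set $\ell^*=\lceil(8qX^2)^{q/2}\rceil$ and $\ell_j=\max\{j,\ell^*\}$. Let $c_1\ge1$ be the constant in \eqref{onestep2}.
\FOR{$r=1,\ldots,R$}
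\STATE Broadcast $\w^{(r-1)}$. Each vehicle sends the stream of Section~\ref{code} until it is interrupted.
\STATE Set $u_n=\min\{k_n^{(r)},S\}$, $U=\sum_nu_n$ and $\eta^{(r)}=\min\{1,U/M\}/(8c_1L)$.
\STATE If $U>0$, apply \eqref{update} with $p_n^{(r)}=u_n/U$. Otherwise keep the model.
\ENDFOR
\STATE Output $\hat\w=\w^{(r-1)}$ with probability proportional to $\eta^{(r)}$.
\end{algorithmic}
\end{algorithm}

\head{Theorem 2 (Achievability).} \emph{In every dimension, Algorithm~\ref{alg} solves $P0$ whenever}
\begin{equation}
\Eff(M,S)\ge32c_1\frac{L\Delta}{\eps^2}.\label{suff}
\end{equation}
\emph{Proof:} See Appendix~\ref{appT2}.\hfill$\square$

\subsection{Optimality}

\head{Theorem 3 (Converse).} \emph{There is a constant $c_2>0$ with the following property. Suppose that}
\begin{equation}
1/c_2\le L\Delta/\eps^2\le X^3,\qquad I\ge X^{q+7}.\label{regime}
\end{equation}
\emph{If a sparse protocol or a bit protocol solves $P0$ in dimension $I$, even with advance knowledge of the schedule, then}
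\begin{equation}
\min\big\{\Eff(M,\infty),\ \Eff(M_0,S_0)\big\}\ge c_2\frac{L\Delta}{\eps^2}.\label{nec}
\end{equation}
\emph{Proof:} See Appendix~\ref{appT3}.\hfill$\square$

\medskip
For fixed $C$, $L$ and $\Delta$, the first condition in \eqref{regime} holds for all sufficiently small $\eps$. When $\alpha>1$, conditions \eqref{suff} and \eqref{nec} agree up to a constant for \emph{every} schedule. When $\alpha\le1$, they agree for every schedule whose budgets are at most $S$. They also agree for all constant schedules.

\head{Corollary 1 (Minimax Round Complexity).} \emph{Let $N^{(r)}=N$ and $k_n^{(r)}=k\ge1$, and assume \eqref{regime}. For every $\alpha>1/2$, the least number of rounds in which a sparse protocol solves $P0$ is}
\begin{equation*}
\Theta\left(\frac{L\Delta}{\eps^2}\Big(1+\frac{\nu^2}{N\eps^2}+\frac M{Nk}\Big)\right).
\end{equation*}
\emph{The lower bound also holds for bit protocols with $k$ bits per vehicle.}

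\noindent\emph{Proof:} We have $\Eff(M,S)=R\min\{1,N/Y^2,Nk/M\}$. The left side of \eqref{nec} is at most this value, since $\Eff(M,\infty)=R\min\{1,Nk/M\}$ and $\Eff(M_0,S_0)\le RN/Y^2$. Now apply Theorems 2 and 3.\hfill$\square$

\head{Remark 3.} Fix $\nu>0$ and all parameters other than $R$ and $I$. The best dimension-free rate for $\E\|\nabla F\|^2$ is then $R^{-(2\alpha-1)/(2\alpha)}$ for $\alpha<1$, $R^{-1/2}\ln R$ for $\alpha=1$, and $R^{-1/2}$ for $\alpha>1$. A fixed number of packets therefore preserves the rate of uncompressed stochastic gradient descent exactly when $\alpha>1$. In that range, the worst-case value of an upload is $\min\{k,S\}$ up to constants. It grows linearly and then saturates, unlike the power-law return in \eqref{old}.

\head{Remark 4.} The lower bound of Corollary~1 remains valid if the same $N$ vehicles take part in every round and may use all their past gradients (see the end of the proof of Lemma~5). Hence error feedback cannot improve the order of the round complexity. By the statement on bit protocols, using the bits of $k$ packets in any other way saves at most a factor $O(b+\log I)$.

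\section{Conclusion}

We showed that the error floor of progressive top-$k$ transmission can be removed without client state or knowledge of the budget. We also determined the dimension-free round complexity of sparse protocols for every compressibility exponent.

The results are theoretical, and we have not evaluated FedPGS experimentally. The converse is stated for stochastic gradient oracles and for the total variance $\nu^2$. Its instances have identical local losses, so it does not separate minibatch noise from heterogeneity. Two gaps remain for future work. The first is the packet-length factor for arbitrary encodings. The second concerns $\alpha\le1$ and schedules that mix budgets above and below $S$.

\appendices

\section{Proof of Lemma 1}\label{appL1}

Every $j\in\mathcal J_k$ satisfies $2j+1\le k$, so \eqref{decoder} uses only received packets. Also, $|\mathcal J_k|=\lceil k/2\rceil-\lfloor k/4\rfloor\ge k/4$. The summands in \eqref{decoder} are independent. The $j$-th has mean $\g^{[\ell_j]}$ and variance at most $\|\boldsymbol v_j\|_1^2$. This gives \eqref{bv}.

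For a compressible vector and $\ell\ge1$, comparison with an integral gives
\begin{equation}
\|\g-\g^{[\ell]}\|^2\le\frac{C^2\ell^{1-2\alpha}}{2\alpha-1}.\label{tail}
\end{equation}
Let $\ell_j=\Lambda(j+1)$. Grouping the ranks into the intervals $[l(j+1),(l+1)(j+1))$ for $l=1,\ldots,\Lambda$ yields
$\|\boldsymbol v_j\|_1\le C(j+1)^{1-\alpha}\sum_{l\le\Lambda}l^{-\alpha}$.
Insert these two bounds into \eqref{bv} and use $(k+1)/4\le j+1\le k$. The result is \eqref{omega}.\hfill$\square$

\section{Proof of Theorem 1}\label{appT1}

Consider one round, condition on the past, and drop the index $r$. Let $\w$ and $\w^+$ be the models before and after the round, and let $\bmu=\nabla F(\w)$. Let $\mathsf B_n$ and $\mathsf V_n$ be the quantities of Lemma~1 for vehicle $n$.

\head{Lemma 2 (One Round).} \emph{Suppose that $t=\eta L\in(0,1]$ and the weights $p_n$ do not depend on the current gradients or on the draws of the code. Then}
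\begin{equation}
\|\bmu\|^2\le\frac2\eta\big(F(\w)-\E F(\w^+)\big)+2t\nu^2\sum_np_n^2+\sum_n\E\big[2p_n\mathsf B_n+tp_n^2\mathsf V_n\big].\label{onestep}
\end{equation}
\emph{Proof:} Let $\bar\Psi_n$ be the mean of $\Psi_n$ given all gradients and budgets of the round. Then $\sum_np_n\Psi_n=\bmu+\boldsymbol a+\boldsymbol b+\boldsymbol\zeta$, where
\[
\boldsymbol a=\sum_np_n(\g_n-\bmu),\qquad\boldsymbol b=\sum_np_n(\bar\Psi_n-\g_n),\qquad\boldsymbol\zeta=\sum_np_n(\Psi_n-\bar\Psi_n).
\]
Assumption~2 gives $\E\boldsymbol a=\boldsymbol0$ and $\E\|\boldsymbol a\|^2\le\nu^2\sum_np_n^2$. Convexity gives $\|\boldsymbol b\|^2\le\sum_np_n\mathsf B_n$. Given the gradients and budgets, $\boldsymbol\zeta$ has mean zero and second moment $\sum_np_n^2\mathsf V_n$. By Assumption~3,
\begin{align*}
\frac2\eta\big(\E F(\w^+)-F(\w)\big)&\le-(2-t)\|\bmu\|^2-2(1-t)\E\langle\bmu,\boldsymbol b\rangle+t\E\|\boldsymbol a+\boldsymbol b\|^2+t\E\|\boldsymbol\zeta\|^2\\
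&\le-\|\bmu\|^2+(1+t)\E\|\boldsymbol b\|^2+2t\E\|\boldsymbol a\|^2+t\E\|\boldsymbol\zeta\|^2.
\end{align*}
This implies \eqref{onestep}.\hfill$\square$

\medskip
Take $p_n=1/N$. Since $\Lambda\le2N/t$, the last sum in \eqref{onestep} is at most $\frac1N\sum_n\E[2\mathsf B_n+2\mathsf V_n/\Lambda]$. If $k_n\ge1$, the bracket is at most $\Xi_n$ by Lemma~1. If $k_n=0$, then $\mathsf V_n=0$ and $2\mathsf B_n=2\|\g_n\|^2\le\Xi_n$, because $\sum_{i\ge1}i^{-2\alpha}\le2\alpha/(2\alpha-1)$. Taking expectations and summing over the rounds proves \eqref{new}.\hfill$\square$

\section{Proof of Theorem 2}\label{appT2}

We keep the notation of Appendix~\ref{appT1} and first show that
\begin{equation}
\E\|\g_n^{[\ell^*]}\|_1^2=O\big(M(\eps^2+\|\bmu\|^2)\big).\label{l1}
\end{equation}
Let $s=\lceil S_0\rceil\le2S_0$. The Cauchy--Schwarz inequality on the $s$ largest entries gives
\[
\|\g_n^{[\ell^*]}\|_1\le\sqrt s\,\|\g_n\|+H,\qquad H=C\sum_{s<i\le\ell^*}i^{-\alpha}.
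\]
For the first term, $s\E\|\g_n\|^2\le2S_0(\nu^2+\|\bmu\|^2)\le2M_0(\eps^2+\|\bmu\|^2)$, and $M_0\le M$. For the second, we use $\ell^*=O(X^q)$ and $q(\alpha-\frac12)=1$:
\begin{itemize}
\item If $\alpha<1$, then $H=O(CX^{q(1-\alpha)})=O(\eps X^{q/2})$.
\item If $\alpha=1$, then $H\le C\max\{0,\ln(\ell^*/S_0)\}=O(C\ln(eY))$.
\item If $\alpha>1$, then $H=O(CS_0^{1-\alpha})=O(\bar\nu\sqrt{S_0})$.
\end{itemize}
In each case $H^2=O(M\eps^2)$, which proves \eqref{l1}.

Consider a round with $U>0$, and ignore the vehicles with $k_n=0$, whose weight is zero. By \eqref{bv}, \eqref{tail} and the choice of $\ell^*$, we have $\mathsf B_n\le\eps^2/16$ and $\mathsf V_n\le4\|\g_n^{[\ell^*]}\|_1^2/k_n$. The weights satisfy $\sum_np_n^2\le S/U$ and $\sum_np_n^2/k_n\le1/U$, and $\nu^2S\le M\eps^2$. Lemma~2 and \eqref{l1} therefore give a constant $c_1\ge1$ such that, for every $\eta\in(0,1/L]$,
\begin{equation}
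\|\bmu\|^2\le\frac2\eta\big(F(\w)-\E F(\w^+)\big)+\frac{\eps^2}8+\frac{c_1\eta LM}U\big(\eps^2+\|\bmu\|^2\big).\label{onestep2}
\end{equation}
The step size of Algorithm~\ref{alg} makes $c_1\eta LM/U\le1/8$. Hence
\[
\tfrac78\eta\|\bmu\|^2\le2\big(F(\w)-\E F(\w^+)\big)+\eta\eps^2/4,
\]
and this also holds when $U=0$. By \eqref{suff}, $\sum_r\eta^{(r)}=\Eff(M,S)/(8c_1L)\ge4\Delta/\eps^2$. Summing over the rounds and dividing by $\sum_r\eta^{(r)}$ gives $\frac78\E\|\nabla F(\hat\w)\|^2\le\frac34\eps^2$.\hfill$\square$

\section{Proof of Theorem 3}\label{appT3}

We construct a function with $T=\Theta(L\Delta/\eps^2)$ large \emph{payload} blocks, which a protocol must learn one after another. Small \emph{ladder} blocks between them ensure that at most one payload block has a nonzero gradient at any point.

By \eqref{regime}, $X\ge c_2^{-1/3}$. Choosing $c_2$ small, we may assume that $X$ and $L\Delta/\eps^2$ exceed any given constant. Fix
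\[
\tau=10^{-5},\qquad K=100,\qquad\chi=\tau^2/64,\qquad d=\lceil6\alpha\rceil,\qquad m_0=\lceil\ln^2X\rceil.
\]
Two integers $Q$ and $m$, with $1\le Q\le X^{1/(2\alpha)}$ and $m_0\le m\le X^{q+3}$, are chosen in the last subsection. No hidden constant depends on them.

\subsection{The Hard Function}

The coordinates of $\x$ are divided into consecutive blocks. Block $v$ has a size $m_v$, a scale $\lambda_v\ge1$, and phases $\theta_{v,i}\in[0,2\pi)$ for $i\le m_v$. With $u_{v,i}=\tau\sqrt{m_v}\,x_{v,i}/\lambda_v-\theta_{v,i}$, define
\[
y_v=\frac1{\tau m_v}\sum_i\cos u_{v,i},\qquad z_v=\frac4{m_v}\sum_i\cos2u_{v,i},\qquad\rho_v=y_v^2+z_v^2.
\]
Differentiation gives
\begin{equation}
\lambda_v^2\|\nabla y_v\|^2=\frac1{m_v}\sum_i\sin^2u_{v,i}=\frac12-\frac{z_v}8,\qquad\lambda_v\|\nabla z_v\|\le8\tau.\label{signals}
\end{equation}

Fix a $C^\infty$ function $\gamma$ with $0\le\gamma'\le2$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between these values on $(0,1)$. Fix a $C^\infty$ function $\phi$ with $|\phi|\le3$ and $\phi(y)=y$ on $[-2,2]$. Put $\phi_v=\phi(y_v)$ and $\gamma_{l,v}=\gamma(\rho_v-l)$ for $l=1,2,3$. Since $|y_v|\le1/\tau$ and $|z_v|\le4$, the chain rule shows that
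\begin{equation}
\phi_v\text{ and }\gamma_{l,v}\text{ have partial derivatives }O(\lambda_v^{-1}m_v^{-1/2})\text{ and Hessians of operator norm }O(\lambda_v^{-2}).\label{deriv}
\end{equation}
The function is assembled from the terms
\[
G_v=K\lambda_v\gamma_{1,v}\phi_v,\qquad P_v=\lambda_v\gamma_{3,v-1}\phi_v.
\]

We define modules recursively. A \emph{module of level $0$} is one payload block $p$, with $m_p=m$ and $\lambda_p=1$. Its function is $f_0=\phi_p+G_p$, and we put $A_0=3(K+1)$.

For $h\ge1$, put $n_h=\lceil\log_2(A_{h-1}+3)\rceil$ and $A_h=7(K+1)Q2^{n_h}$. A \emph{module of level $h$} has $Q$ consecutive stages. Stage $j$ consists of a module of level $h-1$ on new blocks, with function $f_{h-1,j}$, followed by a ladder. The ladder has $n_h+1\ge2$ blocks of size $m_0$, with scales $1,2,4,\ldots,2^{n_h}$. Denote its first block by $\underline v_j$ and its last block by $\bar v_j$. Define
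\begin{gather}
W_j=(1-\gamma_{2,\bar v_j})\prod_{i<j}\gamma_{3,\bar v_i},\qquad V_j=f_{h-1,j}+P_{\underline v_j},\notag\\
f_h=\sum_{j=1}^Q\bigg(W_jV_j+\sum_{\underline v_j\le v\le\bar v_j}G_v+\sum_{\underline v_j<v\le\bar v_j}P_v\bigg).\label{module}
\end{gather}
The hard function is $f=f_d$. It has $T=Q^d$ payload blocks. Since $A_h=O(Q^h)$, we have $n_h=O(\ln X)$. Thus there are $O(T\ln X)$ blocks and at most $X^{q+7}$ coordinates. Any further coordinates of $\mathbb R^I$ are unused.

We call $W_j$ a \emph{selector}. If $W_j\ne0$, then $\rho_{\bar v_j}<3$, so all later selectors of the module vanish. Hence \emph{at most one selector of a module is nonzero at any point}. Starting from the top module and repeatedly entering the stage with a nonzero selector, if there is one, defines the \emph{active path} at $\x$. For a payload block $p$, let $\pi_p$ be the product of the $d$ selectors of the stages that contain $p$. Then $\pi_p\ne0$ only if the active path ends at $p$. By the choice of $\gamma$, all derivatives of a selector vanish wherever the selector does, and the same holds for $\pi_p$.

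\head{Lemma 3 (Properties of $f$).} \emph{The following hold for all phases and all $\x$.}
\begin{enumerate}
\item[(a)] \emph{$|f|=O(T)$, $\|\nabla^2f\|=O(1)$ and $\|\nabla\pi_p\|=O(1)$.}
\item[(b)] \emph{The vectors $\nabla f$ and $\nabla\pi_p$ are supported on a common set made of at most one payload block and $O(Qm_0\ln X)$ ladder coordinates. The entries of $\nabla f$ are $O(m^{-1/2})$ on payload coordinates and $O(1)$ on ladder coordinates.}
\item[(c)] \emph{If the last block has $\rho<4$, then $\|\nabla f\|\ge1/4$.}
\end{enumerate}

\noindent\emph{Proof of (a):} We use induction on $h\le d$. If $|f_{h-1}|\le A_{h-1}$, then $|V_j|\le2^{n_h}$, and so $|f_h|\le2^{n_h}+3(K+1)Q2^{n_h+1}\le A_h$.

A selector is a product $W=\prod_i\psi_i$ of factors with values in $[0,1]$ that depend on different blocks. By \eqref{deriv}, their Hessians are bounded by some $H=O(4^{-n_h})$. Since $1-\psi_i$ is nonnegative everywhere, $\|\nabla\psi_i\|^2\le2H(1-\psi_i)$. Put $t=\sum_i(1-\psi_i)$. Then $\sum_i\|\nabla\psi_i\|^2\le2Ht$, and a product that omits at most two factors is at most $e^{2-t}$. Treating the diagonal and off-diagonal blocks of the Hessian separately, we get
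\[
\|\nabla W\|\le e^{2-t}\sqrt{2Ht}=O(2^{-n_h}),\qquad\|\nabla^2W\|\le H+2Hte^{2-t}=O(4^{-n_h}).
\]
In particular, $\|\nabla\pi_p\|=O(1)$.

By induction and \eqref{deriv}, $\|\nabla^2V_j\|=O(1)$ everywhere. Together with $|V_j|\le2^{n_h}$, this gives $\|\nabla V_j\|=O(2^{n_h/2})$. The product rule now yields $\|\nabla^2(W_jV_j)\|=O(1)$, and at most one $j$ contributes at any point. Each remaining term of \eqref{module} involves at most two adjacent blocks, whose scales differ by a factor of two, so its Hessian is $O(1)$. Each block occurs in at most three such terms. Therefore $\|\nabla^2f_h\|=O(1)$.

\smallskip\noindent\emph{Proof of (b):} The gradient of \eqref{module} is supported on the $Q$ ladders of the module and on the support of $\nabla V_j$ for the active stage $j$. The term $P_{\underline v_j}$ involves $\underline v_j$ and the last block of the submodule, which is a payload block or lies in one of the submodule's own ladders. Hence $\nabla f$ is supported on the ladders of the at most $d$ modules on the active path, and on the payload block at its end, if any. The same is true of every $\nabla\pi_p$. The bounds on the entries follow by induction from \eqref{deriv} and $|V_j|\,\|\nabla W_j\|=O(1)$, since selectors do not depend on payload coordinates.

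\smallskip\noindent\emph{Proof of (c):} Call block $v$ \emph{live} for a function at $\x$ if $\rho_v<4$ and, with all other blocks held fixed, the function has the form
\begin{equation}
\lambda_v\big[(\kappa_0+K\gamma_{1,v})\phi_v+\kappa_2\gamma_{2,v}+\kappa_3\gamma_{3,v}\big]+\text{const}.\label{live}
\end{equation}
Here we require $\kappa_0\in[0,1]$ and $|\kappa_2|,|\kappa_3|\le6$, and also $\kappa_0=1$ if $\rho_v(\x)\le2$.

A live block has a large gradient. To see this, regard the bracket in \eqref{live} as a function of $(y_v,z_v)$. For $\rho_v<4$, we have $\phi_v=y_v$ and $y_v\partial_y\gamma_{1,v}\ge0$, and both partial derivatives of each $\gamma_{l,v}$ are at most $8$ in absolute value. The $y$-derivative of the bracket is therefore at least $1$ if $\rho_v\le2$, and at least $K-96\ge1$ if $\rho_v>2$. Its $z$-derivative is at most $16K+96<1700$ in absolute value. By \eqref{signals} and $z_v<2$, the gradient on block $v$ has norm at least $\frac12-1700\cdot8\tau>\frac14$.

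It remains to prove the following claim and apply it with $h=d$ and $\kappa=0$. \emph{If the last block $v^*$ of a module has $\rho_{v^*}<4$ and $|\kappa|\le3$, then $f_h+\kappa\gamma_{3,v^*}$ has a live block.}

For $h=0$, the payload block is live. For $h\ge1$, let $j$ be the first stage with $\rho_{\bar v_j}<4$, so that $W_j=1-\gamma_{2,\bar v_j}$. As a function of block $\bar v_j$, the expression $f_h+\kappa\gamma_{3,v^*}$ has the form \eqref{live} with $\kappa_0=\gamma_{3,\bar v_j-1}$ and $\kappa_2=-2^{-n_h}V_j$. If $j=Q$, then $\kappa_3=2^{-n_h}\kappa$. If $j<Q$, then
\[
\kappa_3=2^{-n_h}\sum_{i>j}V_i\,(1-\gamma_{2,\bar v_i})\prod_{j<i'<i}\gamma_{3,\bar v_{i'}},
\]
and at most one summand is nonzero. In both cases $|\kappa_2|,|\kappa_3|\le3$. So $\bar v_j$ is live if $\rho_{\bar v_j}>2$.

Otherwise $W_j=1$, and there are two cases.
\begin{itemize}
\item Suppose that the last block of the $j$-th submodule has $\rho<4$. The blocks of this submodule enter only through $V_j$. The claim for level $h-1$, with $\kappa=\phi_{\underline v_j}$, gives a live block.
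\item Suppose that this block has $\rho\ge4$. Let $v$ be the first block of ladder $j$ with $\rho_v<4$, so that $\gamma_{3,v-1}=1$. If $v=\bar v_j$, it is live by the form found above, now with $\kappa_0=1$. If $v<\bar v_j$, the terms that involve $v$ are $P_v+G_v+P_{v+1}$. They have the form \eqref{live} with $\kappa_0=1$, $\kappa_2=0$ and $\kappa_3=2\phi_{v+1}$, so $v$ is live.\hfill$\square$
\end{itemize}

\subsection{The Stochastic Gradient}

Let $\boldsymbol a\in\mathbb R^m$ be a probability vector with nonincreasing entries, exactly $s$ of which are positive. Let $\xi$ be uniform on $\{1,\ldots,m\}$, read indices modulo $m$, and put $\mathcal S_\xi=\{i:a_{i+\xi}>0\}$. Let $D_\xi$ be the diagonal matrix that multiplies coordinate $i$ of each payload block by $ma_{i+\xi}$ and leaves all other coordinates unchanged. Define
\begin{equation}
y_p^\xi=\frac1\tau\sum_ia_{i+\xi}\cos u_{p,i},\qquad\g(\x,\xi)=D_\xi\nabla f+\sum_p(y_p^\xi-y_p)\nabla\pi_p,\label{oracle}
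\end{equation}
where $p$ ranges over the payload blocks. Call block $v$ \emph{quiet} at $\x$ if $\rho_v(\x)<1$.

\head{Lemma 4 (Properties of the Oracle).}
\begin{enumerate}
\item[(a)] \emph{$\E_\xi\g=\nabla f$, and $\|\g-\nabla f\|=O(\sqrt m\,\|\boldsymbol a-\boldsymbol1/m\|)$ for every $\xi$.}
\item[(b)] \emph{$\g$ is supported on the set in Lemma~3(b). Its $i$-th payload entry is $O(\sqrt m\,a_{i+\xi})$, and its ladder entries are $O(1)$.}
\item[(c)] \emph{For each payload block $p$, there is a map $\g^{(p)}(\x,\xi)$ that equals $\g(\x,\xi)$ whenever all blocks $v\ge p$ are quiet at $\x$. For every $\x$, it is supported on the blocks before $p$ and the coordinates $\mathcal S_\xi$ of block $p$, and it depends only on the phases of these coordinates.}
\end{enumerate}

\noindent\emph{Proof:} Unbiasedness follows from $\E a_{i+\xi}=1/m$. Next,
\[
|y_p^\xi-y_p|\le\tau^{-1}\|\boldsymbol a-\boldsymbol1/m\|_1\le\tau^{-1}\min\{2,\sqrt m\,\|\boldsymbol a-\boldsymbol1/m\|\}.
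\]
At most one $\nabla\pi_p$ is nonzero, and it is supported on ladder coordinates. By Lemma~3(b), $\|D_\xi\nabla f-\nabla f\|=O(m^{-1/2}\|m\boldsymbol a-\boldsymbol1\|)$. Parts (a) and (b) now follow from Lemma~3.

For (c), suppose that all blocks $v\ge p$ are quiet at $\x$. Near $\x$, we then have $\phi_p=y_p$ and $\gamma_{l,v}=0$ for all $l$ and all $v\ge p$. Make these substitutions in the definition of $f$. They remove $G_v$ for $v\ge p$ and $P_v$ for $v>p$. In each module that contains $p$, they also remove the selectors of all stages after the stage containing $p$. Thus, near $\x$,
\[
f=\tilde f+\tilde\pi_py_p,\qquad\pi_{p'}=\tilde\pi_{p'}\ \ (p'\le p),\qquad\pi_{p'}=0\ \ (p'>p),
\]
where $\tilde f$ and the $\tilde\pi_{p'}$ are fixed expressions in the blocks before $p$. In \eqref{oracle}, the two occurrences of $y_p\nabla\tilde\pi_p$ cancel, and we are left with
\[
\g^{(p)}=D_\xi\nabla\tilde f+\sum_{p'<p}(y_{p'}^\xi-y_{p'})\nabla\tilde\pi_{p'}+\tilde\pi_pD_\xi\nabla y_p+y_p^\xi\nabla\tilde\pi_p.
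\]
We take this formula as the definition of $\g^{(p)}$ for all $\x$. The $i$-th entry of $D_\xi\nabla y_p$ is $-\sqrt m\,a_{i+\xi}\sin u_{p,i}$, so the stated properties hold.\hfill$\square$

\subsection{Progress of an Arbitrary Protocol}

\head{Lemma 5 (Progress Bound).} \emph{Let the phases be independent and uniform, and suppose that $\Eff(m,s)<\chi T$. For any sparse or bit protocol run with the oracle \eqref{oracle}, the last block is quiet at the output with probability at least $1/2$.}

\noindent\emph{Proof:} We start with a concentration bound.

\smallskip\noindent$(*)$ \emph{Fix a point $\x$ and a block $v$, and condition on a fixed set of at most $\chi m_v$ of its phases. Except with probability $4e^{-2\chi m_v}$, block $v$ is quiet at every point that differs from $\x$ in at most $\chi m_v$ coordinates of the block.}

\smallskip
Indeed, sum $\cos u_{v,i}$ and $\cos2u_{v,i}$ at $\x$ over the unconditioned coordinates. By Hoeffding's inequality, both sums are at most $\tau m_v/4$ in absolute value, except with probability $4e^{-\tau^2m_v/32}$. The conditioned and the changed coordinates alter each sum by at most $3\chi m_v\le\tau m_v/4$. Then $|y_v|\le1/2$ and $|z_v|\le2\tau$, which proves $(*)$.

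\smallskip\noindent\emph{Epochs.} Call $\sum_n\min\{k_n^{(r)},s\}$ the \emph{load} of round $r$. Rounds with zero load produce no message and can be deleted. Each remaining round adds at least $1/m$ to $\Eff(m,s)$, so $R\le mT$. Regard the output as the model broadcast in round $R+1$.

Divide the rounds into consecutive epochs, closing an epoch as soon as its total load reaches $\chi m$. A closed epoch adds at least $\chi$ to $\Eff(m,s)$, so fewer than $T$ epochs close. For a round $r\le R+1$ in the $j$-th epoch, we may therefore let $p(r)$ be the $j$-th payload block. The rounds of that epoch before $r$ have total load less than $\chi m$.

\smallskip\noindent\emph{A simulated run.} Run the protocol with the same randomness, but answer round $r$ with $\g^{(p(r))}$. Let $\x^r$ be the model broadcast in round $r$ of this run. Suppose that, for every $r\le R+1$, all blocks $v\ge p(r)$ are quiet at $\x^r$. By Lemma~4(c) and induction on $r$, the true and simulated runs then coincide, and the last block is quiet at the output. It therefore suffices to bound the probability that a given block $v\ge p=p(r)$ is not quiet at $\x^r$.

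If $v>p$, then $\x^r$ is independent of the phases of $v$. By $(*)$, the probability is at most $4e^{-2\chi m_0}$.

Let $v=p$ and let the protocol be sparse. No index of block $p$ is received before the current epoch. During the epoch, a vehicle sends at most $\min\{k,s\}$ distinct indices of this block, where $k$ is its budget. So $\x^r$ has fewer than $\chi m$ nonzero coordinates in block $p$. Applying $(*)$ at $\boldsymbol0$ bounds the probability by $4e^{-2\chi m}$.

Let $v=p$ and consider a bit protocol. Condition on the shared randomness, on all oracle seeds $\xi$, and on the phases before $p$. This fixes all messages sent before the epoch. Among the vehicles in the rounds of the epoch before $r$, call those with budget at least $s$ \emph{heavy} and the others \emph{light}. The sets $\mathcal S_\xi$ of the heavy vehicles cover fewer than $\chi m$ coordinates of block $p$, and we condition on their phases as well. By Lemma~4(c), each heavy message is now a fixed function of the earlier messages. The light messages contain fewer than $\chi m$ bits in total. Hence $\x^r$ belongs to a list of at most $2^{\chi m}$ points that is fixed by the conditioning. By $(*)$, the probability is at most $2^{\chi m}\cdot4e^{-2\chi m}\le4e^{-\chi m}$.

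There are $O(mT^2\ln X)=X^{O(1)}$ pairs $(r,v)$, and each fails with probability at most $4e^{-\chi\ln^2X}$. For large $X$, the total is at most $1/2$.

Finally, we justify Remark~4. Suppose that all budgets equal $k\ge1$, and that a message and its indices may be based on all past gradients of the sender. If $k<s$, all vehicles are light, and the counts of indices and bits above are unchanged. If $k\ge s$, all vehicles are heavy. Every gradient computed before round $r$ then involves block $p$ only through the sets $\mathcal S_\xi$ of the epoch, whose total size is below $\chi m$. In both cases the argument applies as written.\hfill$\square$

\subsection{Scaling and Choice of Parameters}

Let $L_0=O(1)$ bound $\|\nabla^2f\|$. Give every vehicle the loss
\[
F(\w)=\frac{64L_0\eps^2}Lf(\x),\qquad\x=\frac{L\w}{8L_0\eps},
\]
and the oracle $8\eps\,\g(\x,\xi)$. Then $\nabla F=8\eps\nabla f$ is $L$-Lipschitz, and $F(\boldsymbol0)-\inf F=O(T\eps^2/L)$. Choose $Q=\lfloor(c_3L\Delta/\eps^2)^{1/d}\rfloor$, with $c_3\le1$ small enough that this gap is at most $\Delta$. By \eqref{regime}, $1\le Q\le X^{3/d}\le X^{1/(2\alpha)}$. Moreover, $T\ge2^{-d}c_3L\Delta/\eps^2$.

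For a sufficiently small constant $c_4$, we obtain an instance of $P0$ for all phases, provided that
\begin{equation}
\sqrt m\,a_i\le c_4Xi^{-\alpha}\ \ \text{for all }i,\qquad\sqrt m\,\|\boldsymbol a-\boldsymbol1/m\|\le c_4\nu/\eps.\label{adm}
\end{equation}
Indeed, the variance bound follows from Lemma~4(a). By Lemma~4(b), the payload part of $8\eps\g$ is $(2^{-\alpha}C,\alpha)$-compressible. The ladder part has $J=O(X^{1/(2\alpha)}\ln^3X)$ nonzero entries, each of size $O(\eps)$. Since $J^\alpha=o(X)$, it is also $(2^{-\alpha}C,\alpha)$-compressible. Among the $i$ largest entries of the whole vector, at least $\lceil i/2\rceil$ lie in one of the two parts. The $i$-th largest magnitude is thus at most $C(2\lceil i/2\rceil)^{-\alpha}\le Ci^{-\alpha}$.

If $\Eff(m,s)<\chi T$, Lemmas 3(c) and 5 give $\E\|\nabla F(\hat\w)\|^2\ge\frac12(2\eps)^2>\eps^2$ on average over the phases, and hence for some fixed phases. So, if $P0$ is solvable, every choice satisfying \eqref{adm} gives
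\begin{equation}
\Eff(m,s)\ge\chi2^{-d}c_3L\Delta/\eps^2.\label{generic}
\end{equation}

We use three choices. Let $c\in(0,1)$ satisfy $\sqrt c\,2^{1/q}\le c_4$, and put $Y_0=2e/c$. Note that $\|\boldsymbol a-\boldsymbol1/m\|\le\|\boldsymbol a\|$, and that $Y=\nu/\eps$ when $Y>Y_0$.

\subsubsection{Exact gradients} Take $m=s=\lfloor(c_4X)^q\rfloor$ and $\boldsymbol a=\boldsymbol1/m$. For $i\le m$, we have $\sqrt m\,a_i=m^{-1/2}\le m^{1/q}i^{-\alpha}\le c_4Xi^{-\alpha}$. So \eqref{adm} holds.

\subsubsection{Flat noise, for $Y>Y_0$} Take $s=\lceil S_0\rceil$, $m=\lfloor csY^2\rfloor\ge s$, and $a_i=1/s$ for $i\le s$. Then $\sqrt m\,\|\boldsymbol a\|\le\sqrt c\,Y$. For $i\le s$,
\[
\sqrt m\,a_i\le\sqrt c\,Ys^{-1/2}\le\sqrt c\,Ys^{1/q}i^{-\alpha}\le\sqrt c\,2^{1/q}Xi^{-\alpha}.
\]
So \eqref{adm} holds, with $m=\Theta(M_0)$ and $s=\Theta(S_0)$.

\subsubsection{Harmonic noise, for $\alpha=1$ and $Y>Y_0$} Take $s=\lfloor cX^2\rfloor$ and $m=\lfloor cX^2\ln^2(eY)\rfloor\ge s$. For $i\le s$, let $a_i=1/(H(i+S_0))$, where
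\[
H=\sum_{i=1}^s\frac1{i+S_0}\ge\ln\frac{s+1+S_0}{1+S_0}\ge\ln\frac{cY^2}2\ge\ln(eY).
\]
Then $\sqrt m\,a_i\le\sqrt c\,X/(i+S_0)$, and consequently $m\|\boldsymbol a\|^2\le cX^2/S_0=cY^2$. So \eqref{adm} holds, with $m=\Theta(M)$.

\medskip
In all three choices, $m$ is at least a constant times $X^{\min\{q,2\}}$, and $m_0\le m\le X^{q+3}$ for large $X$, as required. The quantity $\Eff(m,s)$ is nondecreasing in $s$, satisfies $\Eff(m,m)=\Eff(m,\infty)$, and changes by at most a constant factor when $m$ and $s$ do.

If $Y\le Y_0$, then $M$, $M_0$ and $S_0$ are all $\Theta(X^q)$, and \eqref{generic} for the first choice gives both bounds in \eqref{nec}. If $Y>Y_0$, the second choice gives the bound on $\Eff(M_0,S_0)$. The bound on $\Eff(M,\infty)$ then follows from the first choice when $\alpha<1$, from the third when $\alpha=1$, and from the second when $\alpha>1$. This proves Theorem~3.\hfill$\square$

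\end{document}
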